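# Optimal Nonnegative Factorizations for Uniform Approximation of Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear attention replaces the softmax kernel $e^{\beta\langle x,y\rangle}$ on the unit ball of $\mathbb R^d$ by an inner product of $m$ nonnegative features. We ask how large $m$ must be for one pair of feature maps, random or learned, to reproduce softmax attention on all inputs simultaneously. This number is the nonnegative rank of the kernel under relative error. In high dimension, known techniques place it between $de^{2\beta}$ and $de^{4\beta}$, up to factors $e^{o(\beta)}$. We prove that it equals $d\,e^{(3+o(1))\beta}$ whenever $\beta=o(d)$. The upper bound comes from a new family of bounded, exactly unbiased features, BandRF. The lower bound holds for arbitrary nonnegative feature maps, and already applies to contexts with two keys.

We also give a sketched version of BandRF with polynomial cost per feature. Finally, we show that signed features can be exponentially fewer than nonnegative ones, extend the optimal exponent to a family of kernels that includes the Laplace kernel, and determine the exponent when $\beta\gg d$.

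## 1 Introduction

Softmax attention compares a query with every key in its context, so its memory and its cost per token grow with the context. Linear attention [KVPF20, CLD+21] avoids this growth. It replaces the kernel $K(x,y)=e^{\beta\langle x,y\rangle}$ by $\langle f(x),h(y)\rangle$, where $f$ and $h$ take values in $\mathbb R^m$, and summarizes the context by $m$ running sums. The features are usually required to be nonnegative, since signed features can produce small or negative denominators and destabilize training [CLD+21].

We study the width $m$ that this replacement requires. Queries and keys are scaled to lie in the unit ball of $\mathbb R^d$, so $\beta$ is the largest possible logit. Under the standard scaling of attention, $\beta$ is of order $\sqrt d$. We ask for feature maps that are accurate on all inputs at once. A deployed feature map is fixed, and its inputs may depend on it, so a guarantee for each input separately does not cover this use.

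Previous work leaves an exponential gap. The positive features of Choromanski et al. [CLD+21], known as FAVOR+, have worst-case relative variance of order $e^{4\beta}$ [CCL+22]. Truncating them and taking a union bound gives width $d\,e^{(4+o(1))\beta}$ (see Appendix B.2), and we know of no better bound for earlier nonnegative features when $d/\beta$ is large. In the other direction, the kernel restricted to nearly orthogonal points is a perturbed identity matrix. Alon's rank bound [Alo09] then shows that width $d\,e^{(2-o(1))\beta}$ is necessary in sufficiently high dimension. The constant in the exponent determines which logit ranges a state of a given size can support, and our aim is to find it.

### 1.1 Our contributions

Let $W_\kappa(d,\beta)$ be the least $m$ for which there are nonnegative $f,h$ with $K\le\langle f,h\rangle\le\kappa K$ on the whole ball. Our main result (Theorem 2) is that, for every fixed $\kappa>1$,

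$$W_\kappa(d,\beta)=d\cdot e^{(3+o(1))\beta}\qquad\text{as }\beta\to\infty\text{ and }d/\beta\to\infty .$$

For $d\ge20\beta^2$, our upper and lower bounds differ only by a polynomial in $\beta$. The same formula governs additive approximation of attention outputs. For $n$ tokens in arbitrary dimension, it holds with $\log n$ in place of $d$.

The upper bound applies a narrow Gaussian bump to a nonlinear embedding of the input, with the embedding chosen to make the feature exactly unbiased. The lower bound first turns an arbitrary factorization into a canonical symmetric one. It then multiplies two obstructions: a factor $e^{\beta}$ from typical pairs of inputs, and a factor of about $de^{2\beta}/\beta^2$ from exceptional, nearly antipodal pairs.

Our second contribution is a sketched version of the features with the same width and polynomial cost per feature (Section 4). We then prove three extensions (Section 5). Signed features achieve exponent $8/3$, so nonnegativity has an exponential price. For a large family of dot-product kernels $K(\rho)$, the optimal width is $d\,K(1)^2/(K(0)\min K)$ up to subexponential factors. For $\beta\gg d$, the optimal width is roughly $(4e\beta/d)^{d/2}$.

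We do not determine the exact polynomial factor in $\beta$, the exponent when $\beta$ is proportional to $d$, or the optimal exponent for signed features.

### 1.2 Related work

Random features were introduced by Rahimi and Recht [RR07]. Following FAVOR+, several papers reduced the variance of features for the softmax kernel [CCL+22, LCD+22, LCD+23]. The closest to our question is by Likhosherstov et al. [LCD+22], who construct bounded positive features and prove a uniform convergence bound with additive error. These papers optimize within parametric families and give no lower bounds for arbitrary feature maps.

Alman and Song [AS23] obtain low-rank approximations of attention from polynomials. Their features are signed, and their number is not linear in $d$. The preprint [Lin26] bounds from below the mean squared error of unbiased random features. Opazo [Opa26] proves an exponential rank lower bound for attention with nonnegative kernel values on three Boolean tokens. Other work adapts the approximation to the input distribution [NHS25] or to the given context [SM26, CFI+26], which is a different model from ours.

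Several of our tools come from other areas. Features supported on the tail of a Gaussian projection are locality-sensitive filters [BDGL16], and Aumüller et al. [ACPS18] use asymmetric embeddings to shape collision probabilities. Inverting a power series to obtain a prescribed kernel is Krivine's method for Grothendieck's inequality [Kri79, AN06]. Our canonical form uses the cut-and-paste property of the Hellinger distance [BJKS04], which Braun and Pokutta [BP13] applied to nonnegative rank. Isoperimetry for nearly antipodal pairs is familiar from vector coloring [FLS04]. Finally, Yu and Tan [YT20] showed that exceptional pairs in the support of a product distribution make exact common information exceed Wyner's. Our lower bound exploits a similar effect.

## 2 Problem setting and preliminaries

Throughout, $\beta\ge1$, $\mathbb B$ is the unit ball of $\mathbb R^d$, and $K(x,y)=e^{\beta\langle x,y\rangle}$.

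**Definition 2.1.** A *nonnegative factorization* of width $m$ on $X\subseteq\mathbb B$ is a pair of Borel maps $f,h:X\to[0,\infty)^m$. It has *distortion* at most $\kappa$ if, after multiplying each $f(x)$ by a suitable positive number,

$$K(x,y)\le\langle f(x),h(y)\rangle\le\kappa K(x,y)\qquad\text{for all }x,y\in X. \tag{1}$$

We write $W_\kappa(d,\beta)$ for the least width of such a factorization on $\mathbb B$. We write $W^\pm_\kappa(d,\beta)$ for the least width when $f,h$ may take values in all of $\mathbb R^m$.

Given keys $y_1,\dots,y_N\in\mathbb B$ and values $v_1,\dots,v_N\in[0,1]$, softmax attention and linear attention answer a query $x\in\mathbb B$ with

$$\frac{\sum_jK(x,y_j)v_j}{\sum_jK(x,y_j)}\qquad\text{and}\qquad\frac{\langle f(x),\sum_jh(y_j)v_j\rangle}{\langle f(x),\sum_jh(y_j)\rangle},$$

respectively. We say that $(f,h)$ is *$(N,\varepsilon)$-accurate* if, for every query and every context of at most $N$ keys, the second denominator is positive and the two answers differ by at most $\varepsilon$. The following lemma relates accuracy to distortion.

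**Lemma 2.1.** *A factorization with distortion at most $1+\varepsilon$ is $(N,\varepsilon)$-accurate for every $N$. Conversely, if $N\ge2$ and $\varepsilon\le1/8$, then an $(N,\varepsilon)$-accurate factorization has distortion at most $\exp(7\varepsilon\lceil2\beta/\log N\rceil)$.*

We pass between finite sets and the ball by rounding. For $r\in(0,1]$, let $\Gamma_r=\mathbb B\cap(r/\sqrt d)\mathbb Z^d$. Let $[x]\in\Gamma_r$ be obtained by rounding each coordinate of $x$ toward zero.

**Lemma 2.2.** *We have $|\Gamma_r|\le(7/r)^d$. If $(f,h)$ has distortion at most $\kappa$ on $\Gamma_r$, then $(f([\cdot]),h([\cdot]))$ has distortion at most $\kappa e^{4\beta r}$ on $\mathbb B$.*

Both lemmas are proved in Appendix A. Lemma 2.2 also shows that requiring Borel maps costs an arbitrarily small increase in distortion.

**Notation.** We write $\mathbb S$ for the unit sphere, $\mu$ for the uniform probability measure on it, $|\cdot|$ for the Euclidean norm, and $\rho=\langle x,y\rangle$. The set of probability vectors in $\mathbb R^m$ is $\Delta_m$. Logarithms are natural, and $C,c$ denote positive absolute constants.

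## 3 Optimality of BandRF

We define BandRF in Section 3.1 and state its optimality in Section 3.2. Section 3.3 proves the upper bound, and Section 3.4 proves the lower bound.

### 3.1 BandRF

A BandRF feature is large only when a Gaussian projection of the embedded input falls in a narrow band near $\sqrt{2\beta}$. For two projections with correlation $\xi$, the expected product of the features is roughly $\exp(2\beta\xi/(1+\xi))$. We therefore want an embedding with $\xi\approx\rho/(2-\rho)$. The following choices make this exact. Set

$$\sigma=\frac{\beta}{\beta+1},\qquad a=\frac{\sigma}{1+\sigma}=\frac{\beta}{2\beta+1},$$

$$q(z)=\log\frac{1-az}{\sqrt{1-2az}}=\sum_{j\ge2}\frac{2^{j-1}-1}{j}(az)^j,$$

and let $b=\beta+q(1)$ and $u=\sqrt{(1+\sigma)b}$. The activation is

$$F(t)=\sqrt{\beta+1}\,\exp\Big(\frac{u^2}{2\sigma}-\frac\beta2\Big(t-\frac u\sigma\Big)^2\Big).$$

Let $z(\rho)$ be the power series without constant term that solves $bz+q(z)=\beta\rho$, and write

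$$\xi(\rho)=\frac{(1-a)z(\rho)}{1-az(\rho)}=\sum_{j\ge1}c_j\rho^j .$$

Lemma 3.3 below shows that $z$ exists and that $\sum_j|c_j|\le1$. With $s(x)^2=1-\sum_j|c_j||x|^{2j}$, define

$$U(x)=\Big(s(x),\,0,\,\big(\sqrt{|c_j|}\,x^{\otimes j}\big)_{j\ge1}\Big),\qquad V(y)=\Big(0,\,s(y),\,\big(\operatorname{sgn}(c_j)\sqrt{|c_j|}\,y^{\otimes j}\big)_{j\ge1}\Big). \tag{2}$$

These are unit vectors in a Hilbert space, and $\langle U(x),V(y)\rangle=\xi(\rho)$.

> **Algorithm 1: BandRF$(\beta,m)$**
>
> 1. Draw $g_1,\dots,g_m$ with independent standard Gaussian coordinates.
> 2. Map a query $x$ to $f(x)=m^{-1/2}\big(F(\langle g_i,U(x)\rangle)\big)_{i\le m}$.
> 3. Map a key $y$ to $h(y)=m^{-1/2}\big(F(\langle g_i,V(y)\rangle)\big)_{i\le m}$.

Each projection is an almost surely convergent Gaussian series. Section 4 replaces it by a finite sum.

**Theorem 1.** *In every dimension and for all $x,y\in\mathbb B$, the product $H=F(\langle g_1,U(x)\rangle)F(\langle g_1,V(y)\rangle)$ satisfies*

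$$\mathbb E[H]=K(x,y)\qquad\text{and}\qquad0<H\le18\beta^2e^{2\beta}.$$

### 3.2 Optimality

The next theorem shows that no nonnegative factorization improves on the exponent of BandRF.

**Theorem 2.** *For all $d\ge1$ and $\varepsilon\in(0,1/2]$,*

$$W_{1+\varepsilon}(d,\beta)\le C\,\frac{\beta^2\log(\beta/\varepsilon)}{\varepsilon^2}\,d\,e^{3\beta}.$$

*If $d\ge20\beta$ and $1\le\kappa\le e^\beta/8$, then*

$$W_\kappa(d,\beta)\ge\frac{e^{-21\beta^2/d}}{4000\,\kappa^2\beta^2}\,d\,e^{3\beta}.$$

*In particular, for fixed $\kappa>1$, we have $W_\kappa(d,\beta)=d\,e^{(3+o(1))\beta}$ as $\beta\to\infty$ and $d/\beta\to\infty$.*

The two bounds follow from Propositions 1 and 2 below. We also record two consequences, which are proved in Appendix A.3.

**Corollary 1.** *Let $\beta\to\infty$.*

1. *Suppose that $d/\beta\to\infty$, $N\ge2$, $e^{-o(\beta)}\le\varepsilon\le1/8$ and $\varepsilon/\log N\to0$. Then the least width of an $(N,\varepsilon)$-accurate nonnegative factorization is $d\,e^{(3+o(1))\beta}$.*
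2. *Fix $\kappa>1$ and suppose that $(\log n)/\beta\to\infty$. Over all sets of at most $n$ points in a unit ball of any dimension, the largest width needed for distortion $\kappa$ is $e^{(3+o(1))\beta}\log n$.*

In the second part, the upper bound uses features drawn independently of the points. The lower bound holds even for features tailored to them.

### 3.3 The width of BandRF

**Proposition 1.** *Let $\varepsilon\in(0,1/2]$ and $\delta\in(0,1)$, and let $X\subset\mathbb B$ have $n$ points. If $m\ge C\beta^2e^{3\beta}\varepsilon^{-2}\log(2n/\delta)$, then BandRF has distortion at most $1+\varepsilon$ on $X$ with probability at least $1-\delta$. For $X=\Gamma_{\varepsilon/(16\beta)}$, the same holds on all of $\mathbb B$ after rounding the inputs.*

We need the following sampling lemma, which we state so that it also covers signed features.

**Lemma 3.1.** *Let $\varepsilon,\delta,X$ be as in Proposition 1. Let $(f_0,h_0)$ be a random pair of real functions such that, for all $x,y\in X$, the ratio $Z=f_0(x)h_0(y)/K(x,y)$ satisfies*

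$$|\mathbb EZ-1|\le\varepsilon/16,\qquad|Z|\le M,\qquad\mathbb EZ^2\le2M .$$

*Then $m\ge1536M\varepsilon^{-2}\log(2n^2/\delta)$ independent copies of $(f_0,h_0)$, scaled by $m^{-1/2}$, satisfy the conclusions of Proposition 1. If $Z\ge0$, the third condition follows from the first two.*

*Proof.* By Bernstein's inequality, the average of $m$ copies of $Z$ deviates from its mean by more than $t\le1$ with probability at most $2e^{-mt^2/(6M)}$. Take $t=\varepsilon/16$ and a union bound over $n^2$ pairs. With probability at least $1-\delta$, every average lies in $[1-\varepsilon/8,1+\varepsilon/8]$, so the distortion on $X$ is at most $e^{0.26\varepsilon}$. By Lemma 2.2, rounding increases this to at most $e^{0.51\varepsilon}\le1+\varepsilon$. Finally, $Z\ge0$ gives $\mathbb EZ^2\le M\,\mathbb EZ\le2M$. ∎

*Proof of Proposition 1.* Since $K\ge e^{-\beta}$, Theorem 1 gives the hypotheses of Lemma 3.1 with $M=18\beta^2e^{3\beta}$. ∎

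Since $\log|\Gamma_{\varepsilon/(16\beta)}|\le d\log(112\beta/\varepsilon)$, taking $\delta=1/2$ proves the upper bound of Theorem 2. It remains to prove Theorem 1. We first compute the expected product for a given correlation.

**Lemma 3.2.** *Let $G,G'$ be jointly Gaussian, with mean zero, variance one and correlation $\xi\in[-1,1]$. Then*

$$\mathbb E[F(G)F(G')]=\Phi(\xi):=\frac{1}{\sqrt{1-\sigma^2\xi^2}}\exp\Big(\frac{u^2\xi}{1+\sigma\xi}\Big).$$

*If $\xi=(1-a)z/(1-az)$ with $z\in[-1,1]$, then $\Phi(\xi)=e^{bz+q(z)}$.*

*Proof.* The variables $G_\pm=(G\pm G')/\sqrt2$ are independent, with variances $1\pm\xi$. For $t=u/\sigma$, we have $(G-t)^2+(G'-t)^2=(G_+-\sqrt2t)^2+G_-^2$. A centered Gaussian $Y$ of variance $v\ge0$ satisfies

$$\mathbb E\,e^{-\beta(Y-w)^2/2}=(1+\beta v)^{-1/2}\exp\Big(-\frac{\beta w^2}{2(1+\beta v)}\Big).$$

Since $1+\beta(1\pm\xi)=(\beta+1)(1\pm\sigma\xi)$, we obtain

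$$\mathbb E[F(G)F(G')]=\frac1{\sqrt{1-\sigma^2\xi^2}}\exp\Big(\frac{u^2}\sigma-\frac{u^2}{\sigma(1+\sigma\xi)}\Big)=\Phi(\xi).$$

For the second claim, the identity $\sigma(1-a)=a$ gives

$$1+\sigma\xi=\frac1{1-az},\qquad1-\sigma\xi=\frac{1-2az}{1-az}.$$

The prefactor of $\Phi(\xi)$ is therefore $e^{q(z)}$, and its exponent is $u^2(1-a)z=bz$. ∎

Next we show that the required correlation is realized by unit vectors.

**Lemma 3.3.** *There is a real power series $z(\rho)=\sum_{j\ge1}z_j\rho^j$ with $\sum_j|z_j|\le1$ and $bz(\rho)+q(z(\rho))=\beta\rho$ on $[-1,1]$. The resulting coefficients of $\xi$ satisfy $\sum_j|c_j|\le1$.*

*Proof.* Consider the real power series without constant term whose coefficients are absolutely summable, with norm $\|z\|=\sum_j|z_j|$. This space is complete, and $\|zw\|\le\|z\|\|w\|$. Define $T(z)=(\beta\rho-q(z))/b$ on its closed unit ball. The coefficients of $q$ are nonnegative, so

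$$\|T(z)\|\le\frac{\beta+q(1)}b=1.$$

On the unit ball, $\|z^j-w^j\|\le j\|z-w\|$, so $T$ has Lipschitz constant at most $q'(1)/b$. Here

$$q'(1)=\frac a{1-2a}-\frac a{1-a}=\beta-\sigma<b.$$

Thus $T$ is a contraction, and its fixed point is the required series. Finally, $\xi=(1-a)\sum_{j\ge1}a^{j-1}z^j$ has norm at most one. ∎

*Proof of Theorem 1.* By (2), the two projections are standard Gaussians with correlation $\xi(\rho)$. Lemmas 3.2 and 3.3 give $\mathbb EH=e^{\beta\rho}$. For the upper bound, note that

$$q(1)=\log\frac{\beta+1}{\sqrt{2\beta+1}}\le\frac12\log(\beta+1)\le\frac\beta2,$$

and that $u^2/\sigma=(2+1/\beta)(\beta+q(1))$. Hence

$$H\le(\beta+1)e^{u^2/\sigma}\le e^{3/2}(\beta+1)^2e^{2\beta}\le18\beta^2e^{2\beta}.\qquad∎$$

### 3.4 Optimality among all nonnegative factorizations

**Proposition 2.** *Let $1\le\kappa\le e^\beta/8$, and let $\ell$ be an integer with $1\le\ell\le d/(20\beta)$. Every nonnegative factorization with distortion at most $\kappa$ on $\mathbb S$ has width*

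$$m\ge\frac{\ell}{32\kappa^2}\exp\Big(3\beta-\frac{21\beta^2\ell}{d}\Big).$$

The lower bound of Theorem 2 follows by taking $\ell=\max\{1,\lfloor d/(20\beta^2)\rfloor\}$. Indeed, this choice has $\ell\ge d/(40\beta^2)$ and $21\beta^2\ell/d\le21\beta^2/d+1.05$, and $32\cdot40\cdot e^{1.05}<4000$.

To see where the exponent comes from, suppose that each input activates $s$ features of equal size. Two random inputs are nearly orthogonal, so they may share only about $se^{-\beta}$ features. They share at least $s^2/m$ on average, so $m\gtrsim se^\beta$. Nearly antipodal inputs may share only about $se^{-2\beta}$ features, yet a pigeonhole argument finds such a pair sharing $d/\beta^2$ of them. Hence $s\gtrsim de^{2\beta}/\beta^2$.

The proof handles unequal sizes and different maps for queries and keys through three lemmas. The first two hold for any symmetric kernel $K>0$ on a space $X$. We write

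$$k(x,y)=\frac{K(x,y)}{\sqrt{K(x,x)K(y,y)}}.$$

**Lemma 3.4 (Canonical form).** *If $K$ has a nonnegative factorization of width $m$ and distortion at most $\kappa$, then there is a Borel map $p:X\to\Delta_m$ with*

$$\sum_{i=1}^m\sqrt{p_i(x)p_i(y)}\le\kappa\,k(x,y)\qquad\text{for all }x,y\in X. \tag{3}$$

*Proof.* Write $\hat K(x,y)=\langle f(x),h(y)\rangle$ and set $p_i(x)=f_i(x)h_i(x)/\hat K(x,x)$. Rescaling $f(x)$ does not change $p$, so we may assume (1). By Cauchy–Schwarz,

$$\sum_i\sqrt{p_i(x)p_i(y)}=\frac{\sum_i\sqrt{f_i(x)h_i(y)}\sqrt{f_i(y)h_i(x)}}{\sqrt{\hat K(x,x)\hat K(y,y)}}\le\sqrt{\frac{\hat K(x,y)\hat K(y,x)}{\hat K(x,x)\hat K(y,y)}}\le\kappa\,k(x,y).\qquad∎$$

The next lemma combines the constraints from typical and exceptional pairs.

**Lemma 3.5.** *Let $p:X\to\Delta_m$ satisfy (3), let $P$ be a probability measure on $X$, and let $\bar k=\iint k\,dP\,dP$. Let $\ell\ge1$ be an integer and $0<\theta\le1/(8\kappa)$. Suppose that every Borel set $A$ with $P(A)\ge\frac12\binom{m+\ell-1}{\ell}^{-1}$ contains points $x,y$ with $k(x,y)\le\theta$. Then*

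$$m\ge\frac{\ell}{32\kappa^2\,\theta\,\bar k}.$$

*Proof.* Set $\tau=2\kappa\theta/\ell$, so that $\ell\tau\le1/4$. Call $x$ *peaked* if the coordinates of $p(x)$ that exceed $\tau$ sum to at least $1/2$.

We first show that the peaked points have measure less than $1/2$. For a nonnegative integer vector $w$ with $\sum_iw_i=\ell$, let

$$A_w=\{x:p_i(x)\ge\tau w_i\text{ for all }i\}.$$

Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, a peaked point has $\sum_i\lfloor p_i(x)/\tau\rfloor\ge1/(4\tau)\ge\ell$. It therefore lies in some $A_w$. For $x,y\in A_w$, inequality (3) gives $\kappa k(x,y)\ge\tau\ell=2\kappa\theta$, so $k(x,y)>\theta$. The hypothesis then forces $P(A_w)<\frac12\binom{m+\ell-1}{\ell}^{-1}$. There are exactly $\binom{m+\ell-1}{\ell}$ vectors $w$, which proves the claim.

If $x$ is not peaked, then

$$\sum_i\sqrt{p_i(x)}\ge\frac1{\sqrt\tau}\sum_{i:\,p_i(x)\le\tau}p_i(x)\ge\frac1{2\sqrt\tau}.$$

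Integrating (3) over independent $x,y\sim P$ and applying Cauchy–Schwarz gives

$$\kappa\bar k\ge\sum_i\Big(\int\sqrt{p_i}\,dP\Big)^2\ge\frac1m\Big(\int\sum_i\sqrt{p_i}\,dP\Big)^2\ge\frac1{16\tau m}.$$

Substituting the value of $\tau$ completes the proof. ∎

The last lemma finds nearly antipodal pairs in sets of exponentially small measure.

**Lemma 3.6.** *Let $\eta\in(0,1]$. Every Borel set $A\subseteq\mathbb S$ with $\mu(A)>e^{-\eta d/4}$ contains $x,y$ with $\langle x,y\rangle<-1+\eta$.*

*Proof.* Suppose not, and consider the cone $\{tx:t\in[0,1],x\in A\}$, which has volume $\mu(A)\operatorname{vol}(\mathbb B)$. Its squared diameter is at most $4-2\eta$, because $|sx-ty|^2\le s^2+t^2+2st(1-\eta)$. The isodiametric inequality states that a set has volume at most that of a ball of the same diameter. Hence $\mu(A)\le(1-\eta/2)^{d/2}\le e^{-\eta d/4}$, a contradiction. ∎

*Proof of Proposition 2.* We may assume $m\le\ell e^{3\beta}$, since otherwise the bound holds. We apply Lemmas 3.4 and 3.5 with $X=\mathbb S$, $P=\mu$ and $k(x,y)=e^{-\beta(1-\rho)}$.

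For independent uniform $x,y$, the odd moments of $\rho$ vanish and $\mathbb E\rho^{2j}\le(2j-1)!!/d^j$. Therefore

$$\bar k=e^{-\beta}\,\mathbb Ee^{\beta\rho}\le e^{-\beta+\beta^2/(2d)}. \tag{4}$$

Since $\beta\ge1$, we also have

$$2\binom{m+\ell-1}{\ell}\le2\big(e(1+e^{3\beta})\big)^\ell<e^{5\beta\ell}. \tag{5}$$

Set $\eta=20\beta\ell/d\le1$, so that $e^{-5\beta\ell}=e^{-\eta d/4}$. By (5) and Lemma 3.6, the hypothesis of Lemma 3.5 holds with $\theta=e^{-2\beta+\beta\eta}$. This value is admissible because $\theta\le e^{-\beta}\le1/(8\kappa)$. We conclude that

$$m\ge\frac\ell{32\kappa^2}\exp\Big(3\beta-\frac{20\beta^2\ell}d-\frac{\beta^2}{2d}\Big),$$

which implies the stated bound. ∎

## 4 BandRF-S: optimal features based on sketching

The embeddings (2) are infinite-dimensional, but the analysis uses only their norms and inner products. We can therefore truncate the series and sketch the tensor powers one factor at a time, in the manner of Ahle et al. [AKK+20]. The bound on $F$ is unaffected, so the width keeps its order.

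> **Algorithm 2: BandRF-S$(\beta,m,\varepsilon,n,\delta)$**
>
> 1. Set $\eta=\varepsilon/(1000\beta^3)$, $J=\lceil\eta^{-1}\log(1/\eta)\rceil$ and $D=\lceil C(J/\eta)^2\log(2nJ/\delta)\rceil$.
> 2. Draw matrices $\Pi_1,\dots,\Pi_J\in\mathbb R^{D\times Dd}$ with independent $\mathcal N(0,1/D)$ entries.
> 3. Let $T_0(x)$ be a fixed unit vector in $\mathbb R^D$. Let $T_j(x)$ be the projection of $\Pi_j(T_{j-1}(x)\otimes x)$ onto the unit ball.
> 4. Define $\tilde U,\tilde V$ as in (2), keeping only $j\le J$, with $T_j(x)$ in place of $x^{\otimes j}$ and $(1-\eta)^jc_j$ in place of $c_j$. Choose $s$ so that both are unit vectors.
> 5. Run Algorithm 1 with $\tilde U,\tilde V$.

**Theorem 3.** *Proposition 1 also holds for BandRF-S. After the random matrices and vectors are drawn, the features of one input can be computed with $(d+m)\cdot\operatorname{poly}(\beta,1/\varepsilon,\log(2n/\delta))$ arithmetic operations and evaluations of elementary functions.*

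In particular, the upper bound of Theorem 2 is attained with $\operatorname{poly}(d,\beta,1/\varepsilon)$ operations per feature. We have not tried to optimize this polynomial. The proof is in Appendix B.1.

## 5 Signed features, other kernels and low temperature

The proofs for this section are in Appendix B.

### 5.1 The price of nonnegativity

A signed factorization of finite distortion still produces positive attention weights. The next result shows that requiring the individual features to be nonnegative costs an additional factor of at least $e^{(1/3-o(1))\beta}$ when $\beta=o(d)$.

**Proposition 3.** *For fixed $\varepsilon\in(0,1/2]$ and every $d$, we have $W^\pm_{1+\varepsilon}(d,\beta)\le d\,\exp\big(8\beta/3+O(\sqrt\beta)\big)$.*

### 5.2 Other dot-product kernels

The exponent $3$ is a special case of a formula that involves only three values of the kernel.

**Proposition 4.** *Fix $\kappa>1$ and a Hölder continuous function $\psi(\rho)=\sum_{j\ge1}b_j\rho^j$ on $[-1,1]$, where $b_j\ge0$ and $\sum_jb_j=1$. As $\beta\to\infty$ and $d/\beta\to\infty$, the least width of a nonnegative factorization of $e^{\beta\psi(\langle x,y\rangle)}$ on $\mathbb S$ with distortion at most $\kappa$ is*

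$$d\,\exp\Big(\big(2-\min_{[-1,1]}\psi+o(1)\big)\beta\Big).$$

For example, take $\psi(\rho)=1-(1-\rho)^{\alpha/2}$ with $0<\alpha\le2$. Then the kernel $e^{-\gamma|x-y|^\alpha}$ on $\mathbb S$ has optimal width $d\exp((2^{\alpha/2}+2^\alpha+o(1))\gamma)$. The exponent is $6\gamma$ for the Gaussian kernel and $(2+\sqrt2)\gamma$ for the Laplace kernel.

### 5.3 Low temperature

When $\beta\gg d$, the width is determined by volume. Let

$$\mathcal V=\operatorname{vol}(\mathbb B)\Big(\frac{2\beta}\pi\Big)^{d/2}=\Theta(d^{-1/2})\Big(\frac{4e\beta}d\Big)^{d/2}.$$

**Proposition 5.** *For all $d\ge1$ and $\varepsilon\in(0,1/2]$,*

$$\frac{\mathcal V}{1+\varepsilon}\le W_{1+\varepsilon}(d,\beta)\le C\,\frac{d\log(\beta/\varepsilon)}{\varepsilon^2}\Big(1+2\sqrt{\frac d{\varepsilon\beta}}\Big)^d\,\mathcal V .$$

For fixed $\varepsilon$ and $\beta\to\infty$, Theorem 2 and Proposition 5 together determine $\log W_{1+\varepsilon}$ up to a factor $1+o(1)$ whenever $\beta/d$ tends to zero or to infinity.

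## Appendix A: Missing details for Sections 2 and 3

### A.1 Proof of Lemma 2.1

Under (1), each normalized linear attention weight is at least $1/\kappa$ times the corresponding softmax weight. The two weight vectors are therefore within total variation distance $1-1/\kappa\le\kappa-1$. This proves the first claim.

For the converse, fix $x$. Contexts with one key show that $\langle f(x),h(y)\rangle>0$, so we may define

$$L(y)=\log\langle f(x),h(y)\rangle-\beta\langle x,y\rangle.$$

Suppose that $t=\beta\langle x,y-y'\rangle\in[0,\log N]$. Let $j=\max\{1,\lceil e^t\rceil-1\}$, so that $j\le N-1$ and $e^t/j\in[1,2]$. Form a context with one copy of $y$ with value $1$, and $j$ copies of $y'$ with value $0$.

The softmax answer lies in $[1/2,2/3]$ and has log-odds $t-\log j$. The linear answer lies in $[3/8,19/24]$ and has log-odds $t-\log j+L(y)-L(y')$. The log-odds function is $7$-Lipschitz on the latter interval, so $|L(y)-L(y')|\le7\varepsilon$.

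The segment between any two points of $\mathbb B$ splits into $\lceil2\beta/\log N\rceil$ steps, each changing the logit by at most $\log N$. Hence $\sup L-\inf L\le7\varepsilon\lceil2\beta/\log N\rceil$. Multiplying $f(x)$ by $e^{-\inf L}$ gives (1). ∎

### A.2 Proof of Lemma 2.2

The cubes of side $r/\sqrt d$ centered at the points of $\Gamma_r$ have disjoint interiors and lie in $(1+r/2)\mathbb B$. Since $\operatorname{vol}(\mathbb B)\le(2\pi e/d)^{d/2}$, we get $|\Gamma_r|\le(1.5\sqrt{2\pi e}/r)^d\le(7/r)^d$.

Moreover, $|x-[x]|\le r$. Hence $K([x],[y])/K(x,y)\in[e^{-2\beta r},e^{2\beta r}]$, which gives the distortion bound. ∎

### A.3 Proof of Corollary 1

For the first part, the upper bound follows from Theorem 2 and Lemma 2.1. Conversely, Lemma 2.1 shows that an $(N,\varepsilon)$-accurate factorization has distortion at most $\kappa$, where $\log\kappa=7\varepsilon(2\beta/\log N+1)=o(\beta)$. The lower bound of Theorem 2 then applies.

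For the second part, the upper bound is Proposition 1. For the lower bound, set

$$\nu=\frac{\log n}\beta,\qquad r=\max\Big\{\frac1\beta,\frac1\nu\Big\},\qquad d=\Big\lfloor\frac{\log n}{\log(7/r)}\Big\rfloor.$$

Then $|\Gamma_r|\le n$ and $d/\beta\ge\nu/\log(7\nu)-1\to\infty$. Eventually we also have $d\ge\log n/(2\log(7\beta))$. By Lemma 2.2, a factorization with distortion $\kappa$ on $\Gamma_r$ extends to $\mathbb B$ with distortion $\kappa e^{4\beta r}=e^{o(\beta)}$. By Theorem 2, its width is at least $d\,e^{(3-o(1))\beta}=e^{(3-o(1))\beta}\log n$. ∎

## Appendix B: Proofs for Sections 4 and 5

### B.1 Proof of Theorem 3

We use the Johnson–Lindenstrauss lemma in the following form. If $\Pi$ has $D$ rows and independent $\mathcal N(0,1/D)$ entries, $|w|,|w'|\le1$ and $\gamma\in(0,1)$, then

$$\Pr\big(|\langle\Pi w,\Pi w'\rangle-\langle w,w'\rangle|>\gamma\big)\le4e^{-c\gamma^2D}.$$

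Take $\gamma=\eta/(2J)$ and apply this to each $\Pi_j$, conditionally on the earlier matrices. With probability at least $1-\delta/2$, every $\Pi_j$ preserves to within $\gamma$ all inner products among the vectors $T_{j-1}(x)\otimes x$, $x\in X$. Condition on matrices with this property.

The sketched vectors have squared norm at most $1+\gamma$. Projecting them onto the unit ball therefore changes each inner product by at most another $\gamma$. By induction,

$$|\langle T_j(x),T_j(y)\rangle-\rho^j|\le2j\gamma\le\eta\qquad(j\le J,\ x,y\in X).$$

Since $\sum_j|c_j|\le1$ and $(1-\eta)^J\le\eta$, it follows that

$$\big|\langle\tilde U(x),\tilde V(y)\rangle-\xi((1-\eta)\rho)\big|\le2\eta.$$

We have $u^2\le2b\le3\beta$, so on $[-1,1]$,

$$|(\log\Phi)'|\le\frac1{1-\sigma}+\frac{u^2}{(1-\sigma)^2}\le14\beta^3.$$

Also, $\Phi(\xi((1-\eta)\rho))=e^{\beta(1-\eta)\rho}$. By Lemma 3.2, the ratio $Z$ of Lemma 3.1 thus satisfies $|\log\mathbb EZ|\le29\beta^3\eta$, which gives $|\mathbb EZ-1|\le\varepsilon/16$. As before, $0<Z\le18\beta^2e^{3\beta}$. Lemma 3.1 with failure probability $\delta/2$ proves the distortion guarantees.

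Since $q$ has no linear term, the equation $bz=\beta\rho-q(z)$ determines $z_j$ from $z_1,\dots,z_{j-1}$. Hence $c_1,\dots,c_J$ can be computed in $\operatorname{poly}(J)$ operations. For each input, the sketches take $O(JD^2d)$ operations and the $m$ projections take $O(mJD)$. ∎

### B.2 Proof of Proposition 3

We multiply a truncated FAVOR+ feature [CLD+21] by an independent Fourier feature [RR07]. Related combinations of exponential and trigonometric features appear in [CCL+22, LCD+22].

Let $R^2=\beta/3$ and $t=\sqrt{2\log(32/\varepsilon)}$. Draw independent $g,g'\sim\mathcal N(0,I_d)$ and a uniform phase $\vartheta$. Set $f_0=h_0=f_1f_2$, where

$$f_1(x)=e^{R\langle g,x\rangle-R^2|x|^2/2}\,\mathbf 1\{\langle g,x\rangle\le2R+t\},\qquad f_2(x)=\sqrt2\,e^{R^2|x|^2}\cos\big(\sqrt2R\langle g',x\rangle+\vartheta\big).$$

Then $Z=Z_1Z_2$, where $Z_1=f_1(x)f_1(y)e^{-R^2\rho}$ and $Z_2=f_2(x)f_2(y)e^{-2R^2\rho}$ are independent.

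Without the indicators, $Z_1$ is the density of $\mathcal N(R(x+y),I_d)$ with respect to $\mathcal N(0,I_d)$. Under the former law, each of $\langle g,x\rangle$ and $\langle g,y\rangle$ has mean at most $2R$ and variance at most one. Therefore

$$1-\frac\varepsilon{16}\le\mathbb EZ_1\le1,\qquad0\le Z_1\le e^{4R^2+2Rt},\qquad\mathbb EZ_1^2\le e^{R^2|x+y|^2}.$$

For the second factor, $\mathbb EZ_2=1$ and $|Z_2|\le2e^{R^2|x-y|^2}$. Since $|x+y|^2+|x-y|^2\le4$, we obtain

$$|Z|\le M:=2e^{8R^2+2Rt},\qquad\mathbb EZ^2\le4e^{8R^2}\le2M.$$

Lemma 3.1 now gives the claim. ∎

Using $f_1$ alone with $R^2=\beta$ gives the bound $d\,e^{4\beta+O(\sqrt\beta)}$ for truncated FAVOR+ quoted in the introduction.

### B.3 Proof of Proposition 4

Write $\psi_*=\min\psi=\psi(\rho_*)$. Since $\psi(0)=0$ and $|\psi(\rho)|\le|\rho|$, we have $\psi_*\in[-1,0]$.

*Upper bound.* The map $x\mapsto(\sqrt{b_j}\,x^{\otimes j})_j$ sends $\mathbb S$ to unit vectors with inner products $\psi(\rho)$. The image of a finite set spans a finite-dimensional space, so Theorem 1 applies to it. On this image, Lemma 3.1 holds with $M=18\beta^2e^{(2-\psi_*)\beta}$.

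By Hölder continuity, there is a net of $\mathbb S$ with $e^{O(d\log(2\beta))}$ points such that moving inputs to their nearest net points multiplies the distortion by at most $\sqrt\kappa$. Applying Lemma 3.1 to this net, with $1+\varepsilon\le\sqrt\kappa$, gives width $O(Md\log(2\beta))$.

*Lower bound.* Let $\ell=\lceil d/\beta^2\rceil$. We may assume $m\le\ell e^{3\beta}$, so that (5) holds. Here $k=e^{-\beta(1-\psi(\rho))}$, and the moment bound used in (4) gives

$$\bar k\le e^{-\beta}\,\mathbb Ee^{\beta|\rho|}\le2e^{-\beta+\beta^2/(2d)}.$$

We use concentration on the sphere [Mat02, Chapter 14]: if $\mu(E)\ge1/2$, then the points at distance at least $t$ from $E$ have measure at most $2e^{-t^2d/4}$. Take $t=\sqrt{24\beta\ell/d}$, which is $o(1)$. If $\mu(A)>e^{-5\beta\ell}$, then the $t$-neighborhood of $A$ has measure greater than $1/2$. Otherwise, taking $E$ to be the complement of that neighborhood would give $\mu(A)\le2e^{-6\beta\ell}<e^{-5\beta\ell}$.

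A uniformly random pair of unit vectors with inner product $\rho_*$ has uniform marginals. With positive probability, both vectors therefore lie in this neighborhood. It follows that $A$ contains a pair with $|\rho-\rho_*|=O(t)$.

Lemma 3.5 now applies with $\theta=e^{-(1-\psi_*-o(1))\beta}$, which is at most $1/(8\kappa)$ for large $\beta$. It gives $m\ge\ell\,e^{(2-\psi_*-o(1))\beta}$, as required. ∎

### B.4 Proof of Proposition 5

*Lower bound.* On $\mathbb B$, we have $k(x,y)=e^{-\beta|x-y|^2/2}$. Take $p$ from Lemma 3.4 with $\kappa=1+\varepsilon$, and extend each $p_i$ by zero outside $\mathbb B$.

The Prékopa–Leindler inequality [Gar02] states that nonnegative integrable functions with $Q(\frac{s+t}2)\ge\sqrt{Q_1(s)Q_2(t)}$ for all $s,t$ satisfy $\int Q\ge\sqrt{\int Q_1\int Q_2}$. By (3), it applies to

$$Q_1(s)=p_i(s),\qquad Q_2(t)=p_i(-t),\qquad Q(w)=\kappa e^{-2\beta|w|^2}.$$

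Thus $\int p_i\le\kappa(\pi/(2\beta))^{d/2}$ for every $i$. Since $\sum_ip_i=1$ on $\mathbb B$, summing over $i$ gives $m\ge\mathcal V/\kappa$.

*Upper bound.* We use Gaussian bumps, as in [LCD+22], but with uniformly distributed centers. Let $t=2\sqrt{d/(\varepsilon\beta)}$ and $M=(1+t)^d\,\mathcal V$. Draw $\omega$ uniformly from $(1+t)\mathbb B$, and set

$$f_0(x)=h_0(x)=\sqrt M\,e^{\beta|x|^2/2-\beta|x-\omega|^2}.$$

With $w=(x+y)/2\in\mathbb B$, we have $Z=Me^{-2\beta|\omega-w|^2}\in[0,M]$. The mean of $Z$ is the probability that a sample from $\mathcal N(w,I_d/(4\beta))$ lies in $(1+t)\mathbb B$. By Markov's inequality, this probability is at least $1-d/(4\beta t^2)=1-\varepsilon/16$. Lemma 3.1 completes the proof. ∎
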